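\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\AG}{\mathcal{A}_\Gamma}
\newcommand{\rl}{\underline{r}_{\,\omega}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title[Stackelberg--Nash null controllability and the followers' targets]
{When must the followers' targets decay? Stackelberg--Nash null controllability of the heat equation with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

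\begin{document}

\begin{abstract}
We study the Stackelberg--Nash null controllability of the heat equation with dynamic boundary conditions and surface diffusion, without lower order terms, in dimension $N\ge2$. The known results require the followers' targets to vanish exponentially fast at the final time, and it was open whether this is necessary. We show that the answer depends on the geometry. For large follower costs, all $L^2$ targets are allowed under the following condition: the control and observation regions of each follower overlap only in the leader's region, and the boundary of the first is farther from the second than a threshold determined by the leader. Up to the cases of equality, the condition is also necessary for generic smooth follower regions in two settings. In the first, the domain is convex and diffusion on the surface is not faster than in the bulk. In the second, the leader acts on a spherical shell around the followers, and the threshold is explicit. If a follower observes part of its own control region away from the leader, an exponential weight is necessary. In a concentric configuration, with large follower costs, we find its optimal exponent.
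\end{abstract}

\maketitle

\section{Introduction}

In many control problems several agents act on the same system with different aims. One of them may want to bring the temperature of a body to a given state at the end of a process, while the others want to keep it near their preferred values in the meantime. The Stackelberg--Nash strategy orders these aims. A leader chooses its control first, and the followers reply with a Nash equilibrium of their tracking functionals.

Hierarchical control of evolution equations goes back to Lions \cite{L94}, and its combination with Nash equilibria to D\'iaz and Lions \cite{DL04}, in the framework of approximate controllability. Araruna, Fern\'andez-Cara and Santos \cite{AFS15} obtained the first results on exact controllability to trajectories, and their geometric hypotheses were relaxed in \cite{AFGS17}. For parabolic equations with dynamic boundary conditions, null controllability with one control was proved in \cite{MMS17}. The hierarchical problem was solved by Boutaayamou, Maniar and Oukdach \cite{BMO}, whose paper is our starting point.

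The theorems of \cite{AFS15,AFGS17,BMO} share one restriction. The followers' targets must approach the leader's trajectory at a rate $e^{-C/(T-t)}$, in a weighted $L^2$ sense. Thus the players are assumed to agree at the end of the process, and a follower who wants a fixed nonzero temperature is excluded. Whether this assumption is necessary is stated as an open problem in \cite[Remark 1(a)]{BMO}. The question is raised again, for stochastic equations, in \cite[Remark 1.2]{OBEM}. A variant of the problem inserts a singular weight in the followers' control costs, which forces them to switch off at the final time, see \cite{HT18}. Here we keep the original costs.

In this paper we answer the question for the heat equation without lower order terms. Both answers occur, for the following reason. A follower acting at a point $x$, at distance $d$ from what it observes, switches off by itself like $e^{-d^2/4(T-t)}$, whatever its target is. The leader can compensate such a source if $d$ exceeds a length $r_\omega(x)$ which does not depend on the followers. Our results are as follows.
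\begin{itemize}
\item Suppose that $d>r_\omega$ on the boundary of each follower's region outside the leader's, and that no follower observes its own region outside the leader's. Then, for large follower costs, no assumption on the targets is needed.
\item Up to the cases of equality, this condition is necessary for generic smooth follower regions in two settings. One is a convex domain with surface diffusion not faster than the bulk diffusion, and any leader region. The other is a leader acting on a shell $\{R<|x|<R'\}$ around the followers, in any domain. Inside the shell, $r_\omega(x)=\sqrt{R^2-|x|^2}$.
\item If a follower observes part of its own region away from the leader, no weight weaker than an exponential is sufficient. In a concentric configuration with large follower costs, the critical weight is $\exp\big(R^2/4(T-t)\big)$.
\end{itemize}
The distance $d$ allows paths to travel along the boundary. As a result, fast surface diffusion can destroy controllability for arbitrary targets even though no player acts or observes on the boundary.

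Several of our tools come from the study of reachable states. Fern\'andez-Cara and Zuazua \cite{FZ00} showed that the range of the Poisson semigroup at a large time is reachable, see also \cite{EZ11}. The function $r_\omega$ is a local version of that time. Gaussians with a complex center were used as test solutions in \cite{FZ00}, and they also underlie the holomorphic description of reachable states in \cite{SW22,ET25}. Our Carleman weight is that of Dard\'e and Ervedoza \cite{DE18}. We use Varadhan's formula in the form of Hino and Ram\'irez \cite{HR03}. Its use for lower bounds in control goes back to Miller \cite{M04}, and the effect of surface diffusion on the distance is studied in \cite{CMN25}.

The paper is organized as follows. Section \ref{S2} contains the setting and the main results, and Section \ref{S3} some preliminaries. In Section \ref{S4} we reduce the game to one inequality for each follower. Section \ref{S5} proves the controllability results and Section \ref{S6} the necessary conditions.

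\section{Problem and its formulation}\label{S2}

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary $\Gamma$, and let $T>0$. For a set $V$ we write $V_T=V\times(0,T)$. Let $\omega,\omega_1,\omega_2\Subset\Omega$ and $\omega_{1,d},\omega_{2,d}\subset\Omega$ be nonempty open sets, and let $\AG$ be a smooth, symmetric, uniformly elliptic matrix field on $\Gamma$. We consider
\begin{equation}\label{sys}
\begin{cases}
\partial_ty-\Delta y=f1_\omega+v_11_{\omega_1}+v_21_{\omega_2}&\text{in }\Omega_T,\\
\partial_ty_\Gamma-\mathrm{div}_\Gamma(\AG\nabla_\Gamma y_\Gamma)+\partial_\nu y=0,\quad y_\Gamma=y|_\Gamma&\text{on }\Gamma_T,\\
Y(0)=Y_0\in\LL:=L^2(\Omega)\times L^2(\Gamma),
\end{cases}
\end{equation}
where $Y=(y,y_\Gamma)$. The homogeneous system reads $Y'+AY=0$, with $A$ self-adjoint and nonnegative on $\LL$. Given $\alpha_i,\mu_i>0$ and targets $y_{i,d}\in\mathcal H_{i,d}:=L^2(\omega_{i,d}\times(0,T))$, the followers have the costs
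\[
J_i(f;v_1,v_2)=\frac{\alpha_i}2\int_{\omega_{i,d}\times(0,T)}|y-y_{i,d}|^2\,dx\,dt+\frac{\mu_i}2\int_{\omega_i\times(0,T)}|v_i|^2\,dx\,dt .
\]
A pair $(v_1,v_2)$ is a Nash equilibrium associated to $f\in L^2(\omega_T)$ if each $v_i$ minimizes $J_i$ over $L^2(\omega_i\times(0,T))$, the other two controls being fixed.

We call the data $(Y_0,y_{1,d},y_{2,d})$ \emph{admissible} if there are a leader $f$ and an associated Nash equilibrium such that $Y(T)=0$. A continuous function $\rho\ge1$ on $[0,T)$ is a \emph{sufficient weight} if all data satisfying
\begin{equation}\label{weight}
\rho\,y_{i,d}\in\mathcal H_{i,d},\qquad i=1,2,
\end{equation}
are admissible. By \cite[Theorem 2.1]{BMO} and its proof, $\rho=e^{C/(T-t)}$ is sufficient for large $C$, provided that $\omega_{1,d}=\omega_{2,d}$ meets $\omega$ and the $\mu_i$ are large. We ask when the following property holds:
\begin{equation}\tag{NC}\label{NC}
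\text{all data in }\LL\times\mathcal H_{1,d}\times\mathcal H_{2,d}\text{ are admissible.}
\end{equation}

The answer compares two lengths. Let $\mathcal L$ be the set of Lipschitz functions $\eta$ on $\overline\Omega$ such that $|\nabla\eta|\le1$ a.e.\ in $\Omega$ and $\AG\nabla_\Gamma\eta\cdot\nabla_\Gamma\eta\le1$ a.e.\ on $\Gamma$. The first length is the \emph{bulk--surface distance}
\[
d(x,V)=\sup\{\eta(x):\ \eta\in\mathcal L,\ \eta\le0\text{ on }V\}.
\]
It is the Euclidean distance if $\Omega$ is convex and $\AG\le I$.

For $Z\in\LL$, we denote by $z$ the bulk component of $e^{-tA}Z$, and we set $\cN(Z)=\|z\|_{L^2(\omega_T)}$. For $r>0$ and an open set $U\subset\Omega$, consider the inequality
\begin{equation}\label{good}
\|e^{-r\sqrt A}Z\|_{L^2(U)}\le C\cN(Z)\qquad\text{for all }Z\in\LL .
\end{equation}
The second length is the \emph{threshold}
\[
r_\omega(x)=\inf\{r>0:\ \eqref{good}\text{ holds for some neighborhood $U$ of $x$ and some }C\}.
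\]
It does not involve the followers. We shall compare it with the explicit quantity
\[
\rl(x)=\sup\big\{\sqrt{R^2-|x-a|^2}:\ x\in B(a,R)\subset\Omega\setminus\omega\big\},\qquad\sup\emptyset=0 .
\]

Finally, let $\mathcal S$ be the set of $F\in C^\infty(\overline\Omega)$ such that $F<0$ on $\Gamma$, $\max F>0$, and $\nabla F\ne0$ on $\{F=0\}$. It is open in the Fr\'echet space $C^\infty(\overline\Omega)$, so the complement of a meager subset is dense in it. The sets $\{F>0\}$, $F\in\mathcal S$, are exactly the nonempty smooth open sets compactly contained in $\Omega$.

Our main result is the following.

\begin{theorem}\label{T1}
\emph{(i)} Assume that, for $i=1,2$,
\begin{equation}\label{suff}
\omega_i\cap\omega_{i,d}\subset\omega\qquad\text{and}\qquad d(x,\omega_{i,d})>r_\omega(x)\quad\text{for all }x\in\partial\omega_i\setminus\omega .
\end{equation}
If $\mu_1,\mu_2$ are large enough, then \eqref{NC} holds, and the leader of minimal norm satisfies
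\begin{equation}\label{cost}
\|f\|_{L^2(\omega_T)}\le C\big(\|Y_0\|_{\LL}+\|y_{1,d}\|_{\mathcal H_{1,d}}+\|y_{2,d}\|_{\mathcal H_{2,d}}\big).
\end{equation}

\emph{(ii)} Conversely, let $i\in\{1,2\}$ and assume that \eqref{NC} holds for some values of $\alpha_1,\alpha_2,\mu_1,\mu_2$. Then $\omega_i\cap\omega_{i,d}\subset\overline\omega$. Moreover, there is a meager set $\mathcal M_i\subset\mathcal S$, depending only on $\Omega,\AG,\omega,\omega_{i,d},T$, with the following property. If $\omega_i=\{F>0\}$ with $F\in\mathcal S\setminus\mathcal M_i$, then $d(\cdot,\omega_{i,d})\ge\rl$ on $\partial\omega_i$, and
\begin{equation}\label{nec}
d(x,\omega_{i,d})\ge r_\omega(x)\quad\text{for all }x\in\partial\omega_i
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(H1)] $\Omega$ is convex and $\AG\le I$;
\item[(H2)] $\omega=\{R<|x-a|<R'\}$ and $\omega_i\Subset B(a,R')\Subset\Omega$.
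\end{itemize}
\end{theorem}

The next theorem describes the threshold.

\begin{theorem}\label{T2}
The function $r_\omega$ is bounded, upper semicontinuous and independent of $T$. Furthermore:
\begin{enumerate}
\item[(i)] $r_\omega\ge\rl$ in $\Omega$. In particular $r_\omega>0$ in $\Omega\setminus\overline\omega$.
\item[(ii)] $r_\omega=0$ in $\omega$, and also on $\partial\omega$ if $\omega$ is Lipschitz.
\item[(iii)] If $D\Subset\Omega$ is open, $\partial D\subset\omega$ and $D\subset B(a,R)$, then $r_\omega(x)\le\sqrt{R^2-|x-a|^2}$ in $D$.
\end{enumerate}
Consequently, for the shell in \emph{(H2)}, $r_\omega(x)=\rl(x)=\sqrt{(R^2-|x-a|^2)_+}$ in $B(a,R')$.
\end{theorem}

When a follower observes its own region, the decay of the targets cannot be avoided.

\begin{theorem}\label{T3}
Let $\alpha_i,\mu_i>0$ be arbitrary, and assume $\omega_1\cap\omega_{1,d}\not\subset\overline\omega$. Let $B=B(a,R)$ be any ball in $(\omega_1\cap\omega_{1,d})\setminus\omega$ which does not meet $\partial\omega_2\cup\partial\omega_{2,d}$, and let $0<\ell<R$.
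\begin{enumerate}
\item[(i)] Every sufficient weight satisfies $\int_0^T\rho(t)^{-2}e^{\ell^2/2(T-t)}\,dt<\infty$.
\item[(ii)] Let $y_{2,d}=0$, and let $y_{1,d}=h(t)\sign(x_1-a_1)$ in $B_T$ with $h\ge0$. If these targets are admissible for some $Y_0$, then $\int_0^Th(t)e^{\ell^2/4(T-t)}\,dt<\infty$.
\item[(iii)] Let $\omega_1$ be smooth and let $x_0\in(\partial\omega_1\cap\omega_{1,d})\setminus(\overline\omega\cup\overline{\omega_2})$. If $y_{1,d}$ is a nonzero constant near $(x_0,T)$, then the data are not admissible, whatever $Y_0$ and $y_{2,d}$ are.
\end{enumerate}
\end{theorem}

Such balls $B$ exist, because the boundary of an open set is nowhere dense. The constant $R$ in (i) cannot be improved.

\begin{theorem}\label{T4}
Let $0<R<R_1<R'$, $B(0,R')\Subset\Omega$, $\omega=\{R<|x|<R'\}$ and $\omega_i=\omega_{i,d}=B(0,R_1)$ for $i=1,2$. Let $\mu_1,\mu_2$ be large enough. Then $\rho(t)=e^{\ell^2/4(T-t)}$ is a sufficient weight if $\ell>R$, and is not if $0\le\ell<R$.
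\end{theorem}

\begin{remark}
(a) Condition \eqref{suff} is not limited to the obvious case $\omega_i\subset\omega$. For every Lipschitz $\omega$, Theorem \ref{T2} shows that $\{d(\cdot,\omega_{i,d})>r_\omega\}$ is an open neighborhood of $\overline\omega\setminus\overline{\omega_{i,d}}$. Any $\omega_i$ with closure in this neighborhood satisfies \eqref{suff}. It may be disjoint from $\overline\omega$, unless $\partial\omega\subset\overline{\omega_{i,d}}$.

(b) Surface diffusion can change the answer. Take $\Omega=B(0,1)$, $\AG=\delta I$, and
\[
\omega=\{0.9<|x|<0.95\},\qquad\omega_{1,d}=\omega_{2,d}=B(0.9e_1,0.01),\qquad\omega_1,\omega_2\Subset B(-0.45e_1,0.01).
\]
On the last ball, $0.77<r_\omega<0.79$. If $\delta\le1$, then $d(\cdot,\omega_{i,d})\ge1.33$ there, so \eqref{NC} holds for large $\mu_i$. On the other hand, a path made of two radial segments and an arc of $\Gamma$ gives $d(\cdot,\omega_{i,d})\le0.66+\pi/\sqrt\delta$. Hence for $\delta\ge1000$ and generic $\omega_1$, property \eqref{NC} fails for all $\alpha_i,\mu_i$.
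\end{remark}

\section{Preliminaries}\label{S3}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\LL$. A function $u$ on a subset of $\Omega$ is extended by zero and identified with $(u,0)\in\LL$. The constants $C,c,M>0$ may change from line to line. We set $p_t(x)=(4\pi t)^{-N/2}e^{-x\cdot x/4t}$ for $x\in\mathbb C^N$, and $[\Delta,\chi]u=2\nabla\chi\cdot\nabla u+u\Delta\chi$.

The operator $A$ is associated with the Dirichlet form
\[
\mathfrak a(u,w)=\int_\Omega\nabla u\cdot\nabla\overline w\,dx+\int_\Gamma\AG\nabla_\Gamma u\cdot\nabla_\Gamma\overline w\,d\sigma ,
\]
defined on $\mathbb H^1=\{(u,u|_\Gamma):u\in H^1(\Omega),\ u|_\Gamma\in H^1(\Gamma)\}$. The Carleman estimate of \cite{MMS17,ACMO}, recalled in \cite[Lemma 5.2]{BMO}, gives $\int_0^Te^{-C/t(T-t)}\|e^{-tA}Z\|^2dt\le C\cN(Z)^2$. Since $\|e^{-tA}Z\|$ is nonincreasing, there is $K_0>0$ such that
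\begin{equation}\label{obs}
\|e^{-tA}Z\|\le Ce^{K_0/t}\cN(Z),\qquad t>0 .
\end{equation}

Let $P_r(t)=r(4\pi t^3)^{-1/2}e^{-r^2/4t}$. This is a probability density on $(0,\infty)$ with Laplace transform $e^{-r\sqrt\lambda}$. Hence $e^{-r\sqrt A}=\int_0^\infty P_r(t)e^{-tA}dt$, and
\begin{equation}\label{tail}
\Big\|e^{-r\sqrt A}Z-\int_0^\tau P_r(t)e^{-tA}Z\,dt\Big\|\le\|e^{-\tau A}Z\|,\qquad\tau\ge0 .
\end{equation}
Also $\cN(e^{-tA}Z)^2\le\cN(Z)^2+T\|e^{-TA}Z\|^2$. Therefore, uniformly in $t,r\ge0$,
\begin{equation}\label{inv}
\cN(e^{-tA}Z)+\cN(e^{-r\sqrt A}Z)\le C\cN(Z).
\end{equation}
In particular, \eqref{good} remains true when $r$ is increased.

We use the following standard interior estimate. Let $u$ solve $\partial_tu=\Delta u$, or the semi-elliptic equation $\partial_t^2u-\Delta^2u=\gamma u$ with $\gamma$ constant, in $V_T$. For every compact $K\subset V$ and every derivative $\partial$ in $(x,t)$,
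\begin{equation}\label{int}
|\partial u(x,t)|\le Ct^{-M}\|u\|_{L^2(V_T)},\qquad x\in K,\quad0<t\le T/2 .
\end{equation}
It follows from interior regularity on parabolic cylinders of radius comparable to $\sqrt t$.

A hat denotes the Laplace transform in time. For $\re\lambda\ge1$ we write $k=\sqrt\lambda$ and $\kappa=\re k$, so that $\kappa\ge1$ and $\kappa\ge|k|/\sqrt2$. Let $H$ be holomorphic in $\{\re\lambda\ge\lambda_0\}$ with values in a Banach space, and suppose that its norm is at most $C_0e^{-c\kappa}$. Then, by the inversion formula, $H=\hat h$ for a continuous $h$ on $[0,\infty)$ whose norm is at most $CC_0e^{\lambda_0t}$.

The next lemma is an estimate of Agmon type, with the exact rate for complex $\lambda$.

\begin{lemma}\label{Agmon}
Let $\eta\in\mathcal L$, $0<\vartheta<1$, $\re\lambda\ge1$, $G\in\LL$ and $u=(A+\lambda)^{-1}G$. Then
\[
\|e^{\vartheta\kappa\eta}u\|+\|e^{\vartheta\kappa\eta}\nabla u\|_{L^2(\Omega)}\le C_\vartheta\|e^{\vartheta\kappa\eta}G\| .
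\]
\end{lemma}

\begin{proof}
Put $w=e^{\vartheta\kappa\eta}u$ and test the equation with $e^{2\vartheta\kappa\eta}u\in\mathbb H^1$. This gives
\[
\mathfrak a(w,w)-\vartheta^2\kappa^2I_1+2i\vartheta\kappa I_2+k^2\|w\|^2=\langle e^{\vartheta\kappa\eta}G,w\rangle .
\]
Here $I_1,I_2$ are real and, since $\eta\in\mathcal L$, we have $0\le I_1\le\|w\|^2$ and $|I_2|\le\mathfrak a(w,w)^{1/2}\|w\|$. Multiply by $\overline k$ and take real parts. Using $2|\im k|\,|I_2|\le\mathfrak a(w,w)+(\im k)^2\|w\|^2$, we find
\[
(1-\vartheta)\kappa\big(\mathfrak a(w,w)+|k|^2\|w\|^2\big)\le|k|\,\|w\|\,\|e^{\vartheta\kappa\eta}G\| .
\]
The result follows, because $e^{\vartheta\kappa\eta}\nabla u=\nabla w-\vartheta\kappa w\nabla\eta$.
\end{proof}

The form $\mathfrak a$ is a local, conservative, symmetric Dirichlet form on the finite measure space $(\overline\Omega,dx+d\sigma)$, and its functions of energy density at most $1$ are those of $\mathcal L$. Thus \cite[Theorem 1.1]{HR03} takes the following form.

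\begin{proposition}[\cite{HR03}]\label{HR}
For nonempty open sets $U,V\subset\Omega$,
\[
\lim_{t\to0}4t\log\langle e^{-tA}1_V,1_U\rangle=-\Big(\sup_{\eta\in\mathcal L}\big(\inf_U\eta-\sup_V\eta\big)\Big)^2 .
\]
In particular, this limit is at least $-d(x,V)^2$ for every $x\in U$.
\end{proposition}

\section{Characterization of the Nash equilibrium and of property (NC)}\label{S4}

Set $\gamma_i=\alpha_i/\mu_i$. For $g\in L^2(\Omega_T)$, let $\varphi_g(t)$ be the bulk component of $\int_0^te^{-(t-s)A}g(s)\,ds$. The functionals $J_i$ are convex, so their Euler equations characterize the equilibria, see \cite[Section 4]{BMO}. After reversing time in the adjoint states, $(v_1,v_2)$ is a Nash equilibrium if and only if
\begin{equation}\label{Nash}
v_i(t)=-\gamma_i\varphi_{g_i}(T-t)|_{\omega_i},\qquad g_i(t)=(y-y_{i,d})(T-t)|_{\omega_{i,d}},\qquad i=1,2 .
\end{equation}
For large $\mu_i$ there is exactly one equilibrium for each $f$, by \cite[Proposition 4]{BMO}. The first relation in \eqref{Nash} gives
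\begin{equation}\label{final}
Y(T)=e^{-TA}Y_0+\mathcal Bf-\gamma_1\Lambda_1g_1-\gamma_2\Lambda_2g_2,
\end{equation}
where
\[
\mathcal Bf=\int_0^Te^{-(T-t)A}\big(f(t)1_\omega\big)dt,\qquad\Lambda_ig=\int_0^Te^{-tA}\big(\varphi_g(t)1_{\omega_i}\big)dt .
\]

Let $\mathcal R$ be the range of $\mathcal B$, and note that $\mathcal B^*Z$ has norm $\cN(Z)$. By Douglas' lemma \cite{D66}, three properties of a bounded operator $\Lambda$ from a Hilbert space to $\LL$ are equivalent: its range lies in $\mathcal R$; the norm of $\Lambda^*Z$ is at most $C\cN(Z)$; and $\Lambda=\mathcal BQ$ for a bounded $Q$. By \eqref{obs}, they hold for $\Lambda=e^{-tA}$, $t>0$. For $\Lambda=\Lambda_i$ they amount to
\begin{equation}\tag{$\mathrm O_i$}\label{O}
\Big|\int_{\omega_i\times(0,T)}\varphi_g\,z\,dx\,dt\Big|\le C\|g\|_{\mathcal H_{i,d}}\,\cN(Z),\qquad g\in\mathcal H_{i,d},\quad Z\in\LL .
\end{equation}
This inequality contains no coupling, no cost parameter, and only one follower.

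\begin{proposition}\label{red}
If \eqref{NC} holds for some $\alpha_i,\mu_i>0$, then \eqref{O} holds for $i=1,2$. Conversely, if \eqref{O} holds for $i=1,2$, then \eqref{NC} and \eqref{cost} hold for large $\mu_1,\mu_2$.
\end{proposition}

\begin{proof}
Write $\mathcal H_d=\mathcal H_{1,d}\times\mathcal H_{2,d}$. Assume \eqref{NC} and take $Y_0=0$. The quadruples $(f,v_1,v_2,y_d)$, $y_d\in\mathcal H_d$, which satisfy \eqref{Nash} and $Y(T)=0$ form a closed subspace of a Hilbert space. Its projection to $\mathcal H_d$ is onto, so it has a bounded linear right inverse. With this choice of controls, the map $y_d\mapsto y\in L^2(\Omega_T)$ is compact by the Aubin--Lions lemma.

Up to time reversal, the map $y_d\mapsto(g_1,g_2)$ is therefore a compact perturbation of $-I$. Its range is closed and has finite codimension. By \eqref{final}, this range lies in the subspace
\[
\mathcal G=\{g\in\mathcal H_d:\ \gamma_1\Lambda_1g_1+\gamma_2\Lambda_2g_2\in\mathcal R\}.
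\]
Hence $\mathcal G$ is closed. If $g=0$ for $t<\varepsilon$, then $\varphi_{g_i}=0$ for $t<\varepsilon$, and $\Lambda_ig_i\in e^{-\varepsilon A}\LL\subset\mathcal R$. So $\mathcal G$ is also dense, and $\mathcal G=\mathcal H_d$. Taking $g_2=0$ and then $g_1=0$, we obtain \eqref{O} for $i=1,2$.

Conversely, write $e^{-TA}=\mathcal BQ_0$ and $\Lambda_i=\mathcal BQ_i$. To $g\in\mathcal H_d$ associate the controls
\[
f=-Q_0Y_0+\gamma_1Q_1g_1+\gamma_2Q_2g_2,\qquad v_i(t)=-\gamma_i\varphi_{g_i}(T-t)|_{\omega_i}.
\]
By \eqref{final}, the corresponding state satisfies $Y(T)=0$. The affine map $g\mapsto\big((y-y_{i,d})(T-\cdot)|_{\omega_{i,d}}\big)_{i=1,2}$ has Lipschitz constant at most $C(\gamma_1+\gamma_2)$. For large $\mu_i$ it is a contraction. At its fixed point, \eqref{Nash} and \eqref{cost} hold. Finally, the leaders which give $Y(T)=0$ form a closed affine subspace, so one of them has minimal norm.
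\end{proof}

\section{Carleman estimates and null controllability}\label{S5}

\subsection{Carleman estimates}

For the forward heat operator, the following is a version of the estimate of \cite{DE18}. We also need it for the backward operator, with the same weight.

\begin{lemma}\label{Carl}
Let $\phi=(|x|^2-R^2)/4t$. Let $u$ be real and smooth in $\mathbb R^N\times(0,\infty)$, and vanish for large $t$ and for $x$ outside a compact subset of $B(0,R)$. Assume that $u$ and each of its derivatives grow at most like a power of $1/t$. Then, for both signs,
\[
\|e^\phi u\|_{L^2}\le2\|te^\phi(\pm\partial_tu-\Delta u)\|_{L^2},
\]
where the norms are taken over $\mathbb R^N\times(0,\infty)$.
\end{lemma}

\begin{proof}
The function $w=e^\phi u$ vanishes to infinite order at $t=0$. We have $e^\phi(\pm\partial_t-\Delta)u=D_\pm w+S_\pm w$, where
\[
D_\pm=\pm\partial_t+\frac1t\Big(x\cdot\nabla+\frac N2\Big),\qquad S_+=-\Delta-\frac{R^2}{4t^2},\qquad S_-=-\Delta+\frac{R^2-2|x|^2}{4t^2}.
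\]
Integrations by parts give, for any smooth $q=q(x)$,
\[
2\iint t^2(D_\pm w)(-\Delta w)=(2\mp2)\iint t|\nabla w|^2,\qquad2\iint(D_\pm w)\,qw=-\iint\frac{x\cdot\nabla q}t\,w^2 .
\]
For the sign $+$, it follows that $\iint t^2D_+w\,S_+w=0$, so $\|tD_+w\|_{L^2}\le\|t(D_++S_+)w\|_{L^2}$. We conclude with the identity $\iint w^2=-2\iint tw\,D_+w$. For the sign $-$,
\[
2\iint t^2D_-w\,S_-w=\iint\Big(4t|\nabla w|^2+\frac{|x|^2}tw^2\Big)\ge-4\iint w\,x\cdot\nabla w=2N\iint w^2,
\]
and the left-hand side is at most $\|t(D_-+S_-)w\|_{L^2}^2$.
\end{proof}

We now prove the upper bounds on the threshold. Part (i) of Theorem \ref{T2} is proved in Section \ref{S61}.

\begin{proof}[Proof of Theorem \ref{T2}, except (i)]
Upper semicontinuity follows from the definition. By \eqref{obs}, the norms $\cN$ for different $T$ are equivalent, so $r_\omega$ does not depend on $T$. By \eqref{obs} and \eqref{tail}, inequality \eqref{good} holds as soon as
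\begin{equation}\label{crit}
\int_0^{T/4}P_r(t)\|z(t)\|_{L^2(U)}\,dt\le C\cN(Z).
\end{equation}
This gives $r_\omega\le2\sqrt{K_0}$ in $\Omega$, and $r_\omega=0$ in $\omega$.

\emph{End of the proof of (ii).} Let $x_0\in\partial\omega$. Since $\omega$ is Lipschitz, there are a unit vector $e$ and $\delta>0$ with $x_0+(0,\delta]e\subset\omega$ and $B(x_0,8\delta)\subset\Omega$. Take $\chi\in C_c^\infty(B(x_0,8\delta))$ equal to $1$ on $B(x_0,6\delta)$. Then
\[
\chi z(t)=p_{t/2}*\big(\chi z(t/2)\big)-\int_{t/2}^tp_{t-s}*[\Delta,\chi]z(s)\,ds .
\]
Let $x\in\mathbb C^N$ satisfy $|\re x-x_0|<3\delta$ and $|\im x|<2\delta$. For $x'\in\supp\nabla\chi$, the kernel $p_{t-s}(x-x')$ and its gradient are bounded. After an integration by parts, \eqref{obs} shows that $z(\cdot,t)$ extends holomorphically to these $x$, with a bound $Ce^{K_1/t}\cN(Z)$.

Fix $0<\varepsilon<\delta$. For real $x$ in a small neighborhood $U$ of $x_0$, the segments $x+[\varepsilon,\delta]e$ lie in a compact subset of $\omega$. There $|z|\le C_\varepsilon t^{-M}\cN(Z)$ by \eqref{int}. The two-constants theorem, applied to $\xi\mapsto z(x+\xi e,t)$ in the disc $|\xi|<2\delta$, gives
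\[
|z(x,t)|\le C_\varepsilon t^{-M}e^{K_1(1-\varpi_\varepsilon)/t}\cN(Z),\qquad x\in U,\quad t\le T/2 .
\]
Here $\varpi_\varepsilon$ is the harmonic measure at $0$ of the slit $[\varepsilon,\delta]$ in that disc, and $\varpi_\varepsilon\to1$ as $\varepsilon\to0$. By \eqref{crit}, $r_\omega(x_0)=0$.

\emph{Proof of (iii).} We may assume $a=0$. Take $\chi\in C_c^\infty(D)$ equal to $1$ near the compact set $D\setminus\omega$, and a smooth $\zeta(t)$ equal to $1$ for $t\le T/4$ and to $0$ for $t\ge T/2$. Apply Lemma \ref{Carl} to $u=\chi\zeta z$, for which
\[
\partial_tu-\Delta u=\chi\zeta'z-\zeta[\Delta,\chi]z .
\]
The first term is estimated by \eqref{obs}. The second is supported in a compact subset of $\omega$ on which $e^\phi\le e^{-c/t}$, so it is estimated by \eqref{int}. Hence $\|e^\phi\chi\zeta z\|_{L^2}\le C\cN(Z)$. If $x_0\in D\setminus\omega$ and $r^2>R^2-|x_0|^2$, then $P_re^{-\phi}$ is bounded for $x$ near $x_0$, and \eqref{crit} follows. For $x_0\in\omega$ we already know that $r_\omega(x_0)=0$.

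For the last assertion, apply (iii) to $D=B(a,R'')$, let $R''\downarrow R$, and use (i) and (ii).
\end{proof}

\subsection{Observability and null controllability}

We first prove \eqref{O} locally. Set $\Phi_g(t)=\int_0^t\varphi_g(s)\,ds$.

\begin{lemma}\label{loc}
Let $x_0\in\Omega$ satisfy $d(x_0,\omega_{i,d})>r_\omega(x_0)$. Then $x_0$ has a neighborhood $U$ such that
\[
\Big|\int_{U_T}\theta\,S\,z\,dx\,dt\Big|\le C\|\theta\|_{L^\infty(U)}\|g\|_{\mathcal H_{i,d}}\,\cN(Z)
\]
for all $\theta\in L^\infty(U)$, $g\in\mathcal H_{i,d}$ and $Z\in\LL$, where $S$ is any of the functions $\varphi_g$, $\Phi_g$, $\partial_{x_j}\Phi_g$.
\end{lemma}

\begin{proof}
Choose $r_\omega(x_0)<r<r'<d(x_0,\omega_{i,d})$, and $\vartheta<1$ with $\vartheta r'>r$. There are $\eta\in\mathcal L$ and a neighborhood $U$ of $x_0$ such that $\eta\le0$ on $\omega_{i,d}$, $\eta\ge r'$ on $U$, and \eqref{good} holds. Extend $g$ by zero for $t>T$. Then $\hat\varphi_g=(A+\lambda)^{-1}\hat g$ and $\hat\Phi_g=\hat\varphi_g/\lambda$. Lemma \ref{Agmon} gives
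\[
\|\hat S(\lambda)\|_{L^2(U)}\le Ce^{-\vartheta r'\kappa}\|g\|_{\mathcal H_{i,d}},\qquad\re\lambda\ge1 .
\]
Hence $e^{rk}\hat S=\hat h$, with $\|h(s)\|_{L^2(U)}\le C\|g\|_{\mathcal H_{i,d}}$ on $[0,T]$. In other words, $S$ is the time convolution of $P_r$ and $h$ in $U$. Therefore
\[
\int_{U_T}\theta Sz\,dx\,dt=\int_0^T\!\!\int_U\theta\,h(s)\Big(\int_0^{T-s}P_r(t)z(t+s)\,dt\Big)dx\,ds .
\]
Apply \eqref{tail} and \eqref{good} to $e^{-sA}Z$. The inner integral has $L^2(U)$ norm at most $C\cN(e^{-sA}Z)+\|e^{-TA}Z\|$. This is at most $C\cN(Z)$, by \eqref{inv} and \eqref{obs}.
\end{proof}

The lemma is needed only on $\partial\omega_i$, because the interior of $\omega_i$ can be removed by an integration by parts.

\begin{proof}[Proof of Theorem \ref{T1}(i)]
By Proposition \ref{red}, it suffices to prove \eqref{O}. Cover $\partial\omega_i\setminus\omega$ by finitely many neighborhoods $U_j$ given by Lemma \ref{loc}, and let $\mathcal U=\omega\cup\bigcup_jU_j$. Take $\chi\in C_c^\infty(\omega_i)$ equal to $1$ near the compact set $\omega_i\setminus\mathcal U$.

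Let $G(t)=\int_0^tg(s)\,ds$. Integrating $\partial_t\varphi_g-\Delta\varphi_g=g$ in time gives $2\varphi_g=\partial_t\Phi_g+\Delta\Phi_g+G$. Moreover, since $z$ solves the heat equation,
\[
\int_{\Omega_T}z\,(\partial_t+\Delta)(\chi\Phi_g)\,dx\,dt=\int_\Omega\chi\Phi_g(T)z(T)\,dx .
\]
It follows that
\begin{align*}
\int_{\omega_i\times(0,T)}\varphi_gz\,dx\,dt={}&\frac12\int_\Omega\chi\Phi_g(T)z(T)\,dx+\frac12\int_{\Omega_T}\chi Gz\,dx\,dt\\
&+\int_{\Omega_T}\Big((1_{\omega_i}-\chi)\varphi_g-\nabla\chi\cdot\nabla\Phi_g-\tfrac12\Phi_g\Delta\chi\Big)z\,dx\,dt .
\end{align*}
Each term is at most $C\|g\|_{\mathcal H_{i,d}}\cN(Z)$ in absolute value. For the first we use \eqref{obs}. In the second, $\chi G$ vanishes outside $\omega_i\cap\omega_{i,d}\subset\omega$. In the third, the integrand vanishes outside $\mathcal U$, which we split into $\omega$ and disjoint measurable subsets of the $U_j$. On $\omega$ we use the Cauchy--Schwarz inequality and the energy estimate for $\varphi_g$. On the other pieces we use Lemma \ref{loc}.
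\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The negative assertion follows from Theorem \ref{T3}(i), proved in Section \ref{S62}, with $B=B(0,R)$. For the positive one we may assume $R<\ell<R_1$. Put $B_1=B(0,R_1)$ and $\gamma=\gamma_1+\gamma_2$. In this proof only, $Z=(z,z_\Gamma)$ and $\Psi=(\psi,\psi_\Gamma)$ solve
\[
Z'+AZ=\gamma\psi1_{B_1},\qquad-\Psi'+A\Psi=-z1_{B_1},\qquad Z(0)\in\LL,\quad\Psi(T)=0 ,
\]
and $\mathcal O=\|z\|_{L^2(\omega_T)}$. This is the adjoint system of \cite{BMO} with time reversed and $\Psi^i=\Psi/\mu_i$. By the duality argument of \cite[Proposition 6]{BMO}, which applies to any weight, it suffices to prove
\begin{equation}\label{wobs}
\|Z(T)\|+\|e^{-\ell^2/4t}\psi\|_{L^2(\Omega_T)}\le C\mathcal O .
\end{equation}
Since $B_1$ meets $\omega$ and the $\mu_i$ are large, \cite[Lemma 5.4 and Proposition 5]{BMO} give, for each $\tau\in(0,T)$,
\begin{equation}\label{late}
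\|Z(T)\|+\|Z\|_{L^2(\tau,T;\LL)}+\|\Psi\|_{L^2(\tau,T;\LL)}\le C_\tau\mathcal O .
\end{equation}

In $B_1\times(0,T)$ we have $\partial_t^2z-\Delta^2z=\gamma z$ and $\gamma\psi=\partial_tz-\Delta z$. So \eqref{int} bounds the derivatives of both $z$ and $\psi$ by local norms of $z$. Take $\chi\in C_c^\infty(B(0,\ell))$ equal to $1$ near $\overline{B(0,R)}$. Take a smooth $\zeta(t)$ equal to $1$ for $t\le\tau$ and to $0$ for $t\ge2\tau$, where $\tau\le T/4$.

Apply Lemma \ref{Carl}, with radius $\ell$, to $\chi\zeta z$ with the sign $+$ and to $\chi\zeta\psi$ with the sign $-$. The terms containing $\zeta'$ are estimated by \eqref{late}. Those containing derivatives of $\chi$ are supported in a compact subset of $\omega\cap B(0,\ell)$, and are estimated by \eqref{int}. Thus $X=\|e^\phi\chi\zeta z\|_{L^2}$ and $X'=\|e^\phi\chi\zeta\psi\|_{L^2}$ satisfy
\[
X\le4\tau\gamma X'+C_\tau\mathcal O,\qquad X'\le4\tau X+C_\tau\mathcal O .
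\]
For $16\tau^2\gamma<1$ we get $X\le C\mathcal O$. Now $\phi\ge-\ell^2/4t$ and $B_1\setminus\overline{B(0,R)}\subset\omega$. Together with \eqref{late}, this yields $\|e^{-\ell^2/4t}z\|_{L^2(B_1\times(0,T))}\le C\mathcal O$. Finally, Duhamel's formula gives
\[
e^{-\ell^2/4t}\|\Psi(t)\|\le\int_t^Te^{-\ell^2/4s}\|z(s)\|_{L^2(B_1)}\,ds,
\]
and \eqref{wobs} follows.
\end{proof}

\section{Necessary conditions}\label{S6}

\subsection{Gaussians with a complex center}\label{S61}

Let $B=B(0,R)\subset\Omega\setminus\omega$ and $0<\beta<R$. Fix $\chi\in C_c^\infty(B)$, with $0\le\chi\le1$, equal to $1$ near $\overline{B(0,\beta)}$. For $0<s\le1$ and $b\in\mathbb R^N$ with $|b|=\beta$, set
\begin{equation}\label{w}
w_{s,b}(x,t)=\chi(x)\,p_{t+s}(x-ib)=\frac{\chi(x)}{(4\pi(t+s))^{N/2}}\exp\Big(\frac{\beta^2-|x|^2+2i\,b\cdot x}{4(t+s)}\Big).
\end{equation}
On $\supp\nabla\chi$ we have $\beta^2-|x|^2\le-c$. Consequently,
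\begin{equation}\label{err}
(\partial_t-\Delta)w_{s,b}\text{ and each of its derivatives are bounded in $\Omega_T$, uniformly in }s,b .
\end{equation}

\begin{lemma}\label{pos}
Let $O\subset\Omega$ be open, and let $\varphi\in L^2(O_T)$ be nonnegative. Assume that, for some integer $m\ge0$,
\[
\Big|\int_{O_T}\theta\,\varphi\,z\,dx\,dt\Big|\le C\|\theta\|_{C^m}\cN(Z),\qquad\theta\in C_c^\infty(O),\quad Z\in\LL .
\]
Let $x_0\in O$ and $0<\ell<\rl(x_0)$. Then $x_0$ has a neighborhood $U$ such that $\int_0^\tau\!\int_U\varphi\,dx\,dt\le Ce^{-\ell^2/4\tau}$ for small $\tau$.
\end{lemma}

\begin{proof}
After a translation, we find $B$ and $\beta$ as above, $\ell_1>\ell$ and $\delta>0$ such that $\beta^2-|x|^2\ge\ell_1^2$ on $B(x_0,2\delta)\subset O$. Let $U=B(x_0,\delta)$ and $Z=\re w_{s,b}(\cdot,0)$. By \eqref{err} and Duhamel's formula, $z-\re w_{s,b}$ is uniformly bounded in $L^2(\Omega_T)$. Since $w_{s,b}=0$ on $\omega$, we also have $\cN(Z)\le C$. Hence, uniformly in $s$ and $b$,
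\[
\int_{O_T}\theta\,\varphi\,\re w_{s,b}\,dx\,dt\le C\|\theta\|_{C^m}.
\]

Given $x'\in U$, choose $b$ orthogonal to $x'$, which is possible because $N\ge2$. For small $s$, take $\theta\ge0$ supported in $B(x',2s/\beta)$, equal to $1$ on $B(x',s/\beta)$, with $\|\theta\|_{C^m}\le Cs^{-m}$. On its support $|b\cdot x|\le2s$, so the phase in \eqref{w} lies in $[-1,1]$ for all $t\ge0$. The integrand is then nonnegative, and we obtain
\[
\int_0^\tau\!\!\int_{B(x',s/\beta)}\varphi\,dx\,dt\le Cs^{-m}e^{-\ell_1^2/4(\tau+s)} .
\]
Cover $U$ by $Cs^{-N}$ such balls, and take $s=\varepsilon\tau$ with $\ell_1^2>(1+\varepsilon)\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
Suppose that \eqref{good} holds on a neighborhood $O$ of $x_0$. By \eqref{tail} and \eqref{obs}, Lemma \ref{pos} applies to $\varphi(x,t)=P_r(t)$. Since $4\tau\log\int_0^\tau P_r\,dt\to-r^2$ as $\tau\to0$, we get $r\ge\rl(x_0)$.
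\end{proof}

\subsection{Necessity of the weight}\label{S62}

\begin{proof}[Proof of Theorem \ref{T3}]
We may assume $a=0$. Throughout the proof we replace $t$ by $T-t$ in $y$, $y_{1,d}$, $\rho$ and $h$, and keep the same names. Consider admissible data with $y_{2,d}=0$. On $B$, the functions $1_{\omega_2}$ and $1_{\omega_{2,d}}$ are constants $\epsilon,\epsilon'\in\{0,1\}$. Put $\varphi=\gamma_1\varphi_{g_1}+\epsilon\gamma_2\varphi_{g_2}$ and $\gamma=\gamma_1+\epsilon\epsilon'\gamma_2$. By \eqref{Nash},
\[
\partial_ty+\Delta y=\varphi,\qquad\partial_t\varphi-\Delta\varphi=\gamma y-\gamma_1y_{1,d}\quad\text{in }B_T,\qquad y(0)=\varphi(0)=0 .
\]
Hence, for every smooth $q$ with compact support in $B\times[0,T)$,
\begin{equation}\label{dual}
\gamma_1\int_{B_T}y_{1,d}\,q\,dx\,dt=-\int_{B_T}y\,(\partial_t^2q-\Delta^2q-\gamma q)\,dx\,dt .
\end{equation}

We construct $q$ from \eqref{w} by means of the classical Riemann function
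\[
\mathcal K(t,\tau)=\sum_{n\ge0}\frac{(-\gamma/4)^n(\tau^2-t^2)^n}{(n!)^2}.
\]
It satisfies $\partial_t^2\mathcal K-\partial_\tau^2\mathcal K=\gamma\mathcal K$ and $\mathcal K(t,t)=1$. Fix $t_0\in(0,T)$ with $\gamma t_0^2\le1$, so that $3/4\le\mathcal K\le1$ for $0\le t\le\tau\le t_0$. Let $\zeta\ge0$ be smooth, equal to $1$ near $0$, and supported in $[0,t_0)$. Fix $\beta\in(\ell,R)$ and $b=\beta e_1$, and set
\[
W_s=\zeta\,w_{s,b},\qquad q_s(x,t)=\int_t^T\mathcal K(t,\tau)W_s(x,\tau)\,d\tau .
\]
Two integrations by parts in $\tau$ give
\[
\partial_t^2q_s-\Delta^2q_s-\gamma q_s=\int_t^T\mathcal K(t,\tau)\,(\partial_\tau+\Delta)(\partial_\tau-\Delta)W_s\,d\tau .
\]
By \eqref{err}, this is bounded uniformly in $s$. So \eqref{dual} implies
\begin{equation}\label{bd}
\sup_{0<s\le1}\Big|\int_{B_T}y_{1,d}\,q_s\,dx\,dt\Big|<\infty .
\end{equation}
Fix $\varepsilon>0$ such that $\ell_1^2:=\beta^2/(1+2\varepsilon)>\ell^2$.

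\emph{Proof of (i).} If $\rho$ is sufficient, \eqref{bd} and the uniform boundedness principle show that $\rho^{-1}\re q_s$ is bounded in $L^2(B_T)$. For $|x|\le2t/\beta$ and $\tau\ge t$, the phase of $w_{s,b}(x,\tau)$ lies in $[-1,1]$. Keeping only $\tau\in[t,(1+\varepsilon)t]$ in the integral which defines $q_s$, we find, for small $t$,
\[
\re q_s(x,t)\ge c\,t\,e^{\ell_1^2/4t}\qquad\text{if }|x|\le2t/\beta\text{ and }s\le\varepsilon t .
\]
Let $s\to0$. By Fatou's lemma, $\rho^{-2}t^{N+2}e^{\ell_1^2/2t}$ is integrable near $t=0$. This proves (i).

\emph{Proof of (ii).} For real $\xi$ we have $\int_{\mathbb R^N}\sign(x_1)p_\tau(x-\xi e_1)\,dx=\frac2{\sqrt\pi}\int_0^{\xi/\sqrt{4\tau}}e^{-u^2}du$. Continue this identity analytically to $\xi=i\beta$. Inserting the cutoff $\chi$ changes the integral by a bounded amount, so
\[
\im\int_B\sign(x_1)\,w_{s,b}(x,\tau)\,dx=\frac2{\sqrt\pi}\int_0^{\beta/\sqrt{4(\tau+s)}}e^{u^2}du+O(1).
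\]
The main term is positive, and $\int_0^Xe^{u^2}du\ge(e^{X^2}-1)/2X$. We insert this in \eqref{bd}, keep only $\tau\in[t,(1+\varepsilon)t]$, and let $s\to0$. Then $h(t)t^{3/2}e^{\ell_1^2/4t}$ is integrable near $t=0$, which proves (ii).

\emph{Proof of (iii).} Now $y_{2,d}$ is arbitrary. Suppose that the data are admissible, and that $y_{1,d}=c_0\ne0$ near $(x_0,0)$. With $\varphi=\varphi_{g_1}$, we have near $(x_0,0)$, for $t>0$,
\[
\partial_ty+\Delta y=\gamma_11_{\omega_1}\varphi,\qquad\partial_t\varphi-\Delta\varphi=y-c_0,\qquad y(0)=\varphi(0)=0 .
\]
We use local parabolic regularity in $H^{2,1}=H^1_tL^2_x\cap L^2_tH^2_x\subset C_tH^1_x$, shrinking the neighborhood at each step. For the first equation $t=0$ is the terminal time, so this regularity holds up to $t=0$.

We have $y,\varphi\in H^{2,1}$. Differentiating the first equation in time gives $\partial_ty\in H^{2,1}$, and that equation also gives $\partial_ty(0)=0$. Extend $y$ and $\varphi+c_0t$ by zero to $t<0$. The second extension solves the heat equation with the first as source, and both have time derivatives in $L^2$. So the time derivative of the second is in $H^{2,1}$ across $t=0$. Thus $\partial_t^2\varphi\in L^2$ and $\partial_t\varphi(0)=-c_0$.

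Differentiating the first equation once more, we obtain $\partial_t^2y\in H^{2,1}$. Therefore
\[
\partial_t^2y(0)=-\Delta\partial_ty(0)+\gamma_11_{\omega_1}\partial_t\varphi(0)=-\gamma_1c_01_{\omega_1}
\]
belongs to $H^1$ near $x_0\in\partial\omega_1$. This is impossible.
\end{proof}

\subsection{Necessity of the geometric condition}

Fix $i$ and write $V=\omega_{i,d}$. Inequality \eqref{O} concerns an integral over all of $\omega_i$, in which cancellations could occur. For generic regions it can be localized near the boundary.

\begin{lemma}\label{Baire}
There is a meager set $\mathcal M_i\subset\mathcal S$ with the following property. If $F\in\mathcal S\setminus\mathcal M_i$ and \eqref{O} holds for $\omega_i=\{F>0\}$, then there are an open neighborhood $O\subset\Omega$ of $\partial\omega_i$ and an integer $m$ such that
\begin{equation}\label{star}
\Big|\int_{O_T}\theta\,\varphi_g\,z\,dx\,dt\Big|\le C\|\theta\|_{C^m}\|g\|_{L^2(V_T)}\cN(Z)
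\end{equation}
for all $\theta\in C_c^m(O)$, $g\in L^2(V_T)$ and $Z\in\LL$.
\end{lemma}

\begin{proof}
Let $\mathcal S_n$ be the set of $F\in\mathcal S$ for which \eqref{O} holds on $\{F>0\}$ with $C=n$. If $F_j\to F$ in $\mathcal S$, then $1_{\{F_j>0\}}\to1_{\{F>0\}}$ a.e. So $\mathcal S_n$ is closed in $\mathcal S$, and $\mathcal M_i=\bigcup_{n\ge1}(\mathcal S_n\setminus\operatorname{int}\mathcal S_n)$ is meager.

A function $F$ as in the statement lies in some $\operatorname{int}\mathcal S_n$. Hence there are $m$ and $\delta>0$ such that every smooth $F'$ with $\|F'-F\|_{C^m}<2\delta$ belongs to $\mathcal S_n$. Let $O=\{x\in\Omega:|F(x)|<\delta/2\}$. For $\theta\in C_c^\infty(O)$ with $\|\theta\|_{C^m}\le\delta/2$, we have
\[
\theta=\int_{-\delta}^\delta\big(1_{\{F+\theta-s>0\}}-1_{\{F-s>0\}}\big)\,ds .
\]
All the functions $F+\theta-s$ and $F-s$ in this formula belong to $\mathcal S_n$. This gives \eqref{star} for such $\theta$. The general case follows by homogeneity and density.
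\end{proof}

To pass from \eqref{star} to \eqref{good}, we write $P_r$ as a time convolution with a suitable $\varphi_g$. This requires a source $g$ for which $\hat\varphi_g$ has no zeros in a half-plane.

\begin{lemma}\label{div}
Assume \eqref{star} and $\AG\le I$. If $x_0\in O$, $x'\in V$ and the segment $[x_0,x']$ lies in $\Omega$, then $r_\omega(x_0)\le|x_0-x'|$.
\end{lemma}

\begin{proof}
We may assume $L:=|x_0-x'|>0$, since the case $x'=x_0$ follows by moving $x'$.

\emph{Step 1: choice of the source.} Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $[x_0,x']$, and $\chi_1\in C_c^\infty(V\setminus\{x_0\})$ equal to $1$ near $x'$. Let $\delta>0$ be so small that $B(x_0,\delta)\Subset O$, that $\chi=1$ and $\chi_1=0$ on this ball, and that
\[
|x-x_0|+|x-x'|\ge L+4\delta\qquad\text{on }\supp\nabla\chi .
\]
Put $E(x,t)=p_t(x-x')$ and $g=[\Delta,\chi_1]E$. The function $g$ is bounded on $V\times(0,\infty)$. Since $(\lambda-\Delta)\hat E=0$ away from $x'$, we have
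\[
\hat\varphi_g=(\chi-\chi_1)\hat E+\mathcal E,\qquad\mathcal E=(A+\lambda)^{-1}[\Delta,\chi]\hat E .
\]
With $\varrho=|x-x'|$, the asymptotics of the modified Bessel function $K_{N/2-1}$ give
\[
\hat E=(2\pi)^{-N/2}(k/\varrho)^{N/2-1}K_{N/2-1}(k\varrho)=c_Nk^{(N-3)/2}\varrho^{(1-N)/2}e^{-k\varrho}\big(1+O(|k|^{-1})\big),
\]
where $c_N>0$. Each $x$-derivative of $\hat E$ is $O(|k|^Me^{-\kappa\varrho})$. These estimates are uniform for $\re\lambda\ge1$ and $\varrho$ in a compact subset of $(0,\infty)$.

\emph{Step 2: the remainder is smaller.} Since $\AG\le I$, the function $\eta=-|x-x_0|$ belongs to $\mathcal L$. Choose $\vartheta<1$ with $(1-\vartheta)\operatorname{diam}\Omega\le\delta$. Then $|e^{\vartheta\kappa\eta}[\Delta,\chi]\hat E|\le C|k|^Me^{-\kappa(L+3\delta)}$, and Lemma \ref{Agmon} yields
\[
\|\mathcal E\|_{L^2(B(x_0,\delta))}\le C|k|^Me^{-\kappa(L+2\delta)} .
\]
In this ball $\Delta\mathcal E=\lambda\mathcal E$. By elliptic regularity, the same bound holds in $C^m(\overline U)$, where $U=B(x_0,\delta/2)$, with a larger $M$.

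On $\overline U$ we have $\varrho\le L+\delta$. So for $\re\lambda\ge\lambda_0$, with $\lambda_0$ large, $|\hat\varphi_g|\ge|\hat E|/2$ on $\overline U$, and the derivatives of $\hat\varphi_g$ of order at most $m$ are bounded by $C|k|^M|\hat\varphi_g|$. Consequently
\[
\|1/\hat\varphi_g\|_{C^m(\overline U)}\le C|k|^Me^{\kappa(L+\delta)} .
\]

\emph{Step 3: division.} Let $r=L+2\delta$. Then $e^{-rk}/\hat\varphi_g=\hat h$ for a continuous $h:[0,\infty)\to C^m(\overline U)$. Hence $P_r(t)=\int_0^th(x,s)\varphi_g(x,t-s)\,ds$ in $U$. Let $g_s$ be the source $g$ delayed by the time $s$, and equal to zero before. For $\theta\in C_c^\infty(U)$,
\[
\int_{U_T}\theta\,P_r\,z\,dx\,dt=\int_0^T\Big(\int_{U_T}\theta\,h(\cdot,s)\,\varphi_{g_s}\,z\,dx\,dt\Big)ds .
\]
By \eqref{star}, this is at most $C\|\theta\|_{C^m}\cN(Z)$ in absolute value. Let $u(\cdot,r')$ be the bulk component of $e^{-r'\sqrt A}Z$. Using \eqref{tail} and \eqref{obs}, and then \eqref{inv}, we get
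\[
\Big|\int_U\theta\,u(\cdot,r')\,dx\Big|\le C\|\theta\|_{C^m}\cN(Z)\qquad\text{for all }r'\ge r .
\]
The function $u$ is harmonic in $\Omega\times(0,\infty)$. The mean value formula, with a smooth radial kernel supported in a ball of radius $\delta/8$, gives $|u(x,r+\delta)|\le C\cN(Z)$ for $|x-x_0|<\delta/4$. Thus $r_\omega(x_0)\le L+3\delta$, and $\delta$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Property \eqref{NC} says that $\rho=1$ is a sufficient weight. By Theorem \ref{T3}(i), with the followers exchanged if $i=2$, we get $\omega_i\cap\omega_{i,d}\subset\overline\omega$.

Let $\mathcal M_i$ be given by Lemma \ref{Baire}, and let $\omega_i=\{F>0\}$ with $F\notin\mathcal M_i$. By Proposition \ref{red}, inequality \eqref{O} holds, and hence so does \eqref{star}. Let $x_0\in\partial\omega_i$ and $0<\ell<\rl(x_0)$. For $g=1$ on $V_T$, the function $\varphi_g$ is nonnegative. Lemma \ref{pos} gives a neighborhood $U$ of $x_0$ such that, for small $\tau$,
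\[
\int_0^\tau(\tau-s)\langle e^{-sA}1_V,1_U\rangle\,ds=\int_0^\tau\!\!\int_U\varphi_g\,dx\,dt\le Ce^{-\ell^2/4\tau}.
\]
By Proposition \ref{HR}, this forces $d(x_0,V)\ge\ell$. Hence $d(\cdot,V)\ge\rl$ on $\partial\omega_i$.

In case (H2), $\rl=r_\omega$ on $\partial\omega_i$ by Theorem \ref{T2}, so \eqref{nec} holds. In case (H1), Lemma \ref{div} applies to every $x'\in V$ and gives $r_\omega(x_0)\le\dist(x_0,V)=d(x_0,V)$.
\end{proof}

\section{Conclusion}

For the heat equation \eqref{sys}, the decay assumption \eqref{weight} on the followers' targets is needed in some geometries and can be dropped in others. An exponential weight is necessary as soon as a follower observes part of its own region away from the leader. For large follower costs, no weight is needed under the condition \eqref{suff}. Under (H1) or (H2), this condition is also necessary for generic smooth follower regions, up to the cases of equality.

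We have not decided those cases of equality, nor whether \eqref{nec} is necessary for the exceptional follower regions. Outside (H1) and (H2), Theorem \ref{T1} leaves a possible gap between $\rl$ and $r_\omega$. The proof of Theorem \ref{T1} also uses that the operator is self-adjoint and independent of time, so the drifts and time-dependent potentials allowed in \cite{BMO} remain to be treated.

\end{document}
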